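# Barycenters of Barycenters: The Exact Cost of Hierarchical Wasserstein Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated systems often merge client knowledge in stages. For vectors this is harmless, because a mean of means is the mean. However, Wasserstein barycenters are not associative, so staging changes the result when prototypes are distributions. This paper determines the worst-case loss. Two levels of exact barycenters can inflate the barycenter objective by a factor approaching 5, already in the plane, and never by more. For every depth $L$ we find the exact factor, which lies between $2^{L+1}-3$ and $3\cdot2^L$. Random grouping does not remove the loss. On $n$ independent clients, a balanced binary tree loses $(1+o(1))\,n^{\log_2(3/2)}$ in the worst case, whereas merging one client at a time loses less than the sharp constant $\sinh\pi/\pi$. Finally, in dimension at least three, no rule whose output is independent of the hierarchy beats the factor 2 of the plain mixture.

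## 1. Introduction

Prototype-based federated learning (FL) summarizes each class on each client and merges the summaries on a server (Tan et al., 2022). FedCDWA (Liu et al., 2026) formulates this merge as *Hierarchical Wasserstein Aggregation*. It takes a Wasserstein barycenter within each class and then averages the results over neighboring classes. Its goal is to preserve feature geometry without a parametric model. Its prototypes, however, are Dirac masses, for which both stages are Euclidean means. Reaching that goal with general distributions requires understanding a barycenter of barycenters.

Earlier work approaches this object from three directions. One identifies families of distributions on which iteration is exact (Boissard et al., 2015). A second proves laws of large numbers under upper curvature bounds (Sturm, 2003), which Wasserstein space lacks. A third bounds the error of merging the inputs one at a time (von Lindheim, 2022).

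Three questions remain. First, how much can a hierarchy of given depth or size lose? Second, does the loss disappear when clients are grouped at random? Third, can another rule be both accurate and insensitive to the hierarchy?

We answer all three. Our main upper bound couples the whole hierarchy into one martingale. The lower bounds give each merge two competing transport routes, of which the slightly cheaper one leads away from the data. The contributions are the following.

- We compute the exact worst-case ratio at every depth. The value 5 at depth two and the exponential growth both occur in the plane.
- We prove that every hierarchy on $n$ equally weighted clients loses $O(n)$. This closes the gap between the linear and quadratic bounds for sequential merging.
- For independent clients, we determine the worst case exactly for sequential merging and asymptotically for balanced binary merging.
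- We show that the mixture is optimal among all associative rules in dimension at least three, with no continuity or efficiency assumption.

## 2. Related Work

### 2.1. Prototype and Hierarchical Aggregation in FL

FedProto (Tan et al., 2022) averages class means. FedGMKD (Zhang et al., 2024) builds prototypes from Gaussian mixtures. FedCDWA (Liu et al., 2026) composes two averaging stages in its Eqs. (12) and (19). Client–edge–cloud systems (Liu et al., 2020) compose averages along a tree of servers. These methods ultimately average vectors, so non-associativity does not arise in their analyses.

### 2.2. Iterated and Approximate Barycenters

Wasserstein barycenters (Agueh & Carlier, 2011) are NP-hard to compute (Altschuler & Boix-Adserà, 2022), which makes repeated small merges attractive. The closest work is von Lindheim (2022), who proves a quadratic upper bound and a linear lower bound for the multi-marginal cost of greedy sequential merging. Our linear lower bound adapts that paper's example.

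Sequential merging is also stochastic gradient descent. The one-step inequality we use for it is standard (Chewi et al., 2020; Backhoff-Veraguas et al., 2022), and we show that it can be tight at all steps simultaneously. Boukhateb et al. (2026) analyze iterated barycenters under upper curvature bounds. Exponential upper bounds in the depth are familiar from hierarchical clustering (Guha et al., 2003). To our knowledge, no sharp ratio for a hierarchy of Wasserstein barycenters was known.

### 2.3. Geometry of Wasserstein Space

Our tree coupling iterates the variance inequality of nonnegative curvature (Ohta, 2012). Our constructions adapt three known devices: rows of atoms that act as wires (Andoni et al., 2018), mod-2 homology covers of graphs (Arzhantseva et al., 2012), and the approximation of flat tori by measures (Zolotov, 2019). Those works control distances. Here we must also control every barycenter that the hierarchy computes.

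## 3. Methodology

### 3.1. Problem Formulation

Let $W$ be the 2-Wasserstein distance on $\mathcal P_2(\mathbb R^d)$, the probability measures with finite second moment. Client $i$ holds a distribution $\mu_i$ and a weight $w_i>0$, with $\sum_iw_i=1$. For $P=\sum_iw_i\delta_{\mu_i}$, define

$$F_P(\nu)=\sum_iw_iW^2(\nu,\mu_i),\qquad \mathrm{OPT}=\min_\nu F_P(\nu).\tag{1}$$

A minimizer is a *barycenter*.

A *hierarchy* is a rooted tree whose leaves are the clients. The weight of a node is the total weight of its leaves. Leaf $i$ outputs $b_i=\mu_i$. An internal node $v$ outputs a barycenter $b_v$ of its children's outputs, using their relative weights $p_c$. The *ratio* is $F_P(b_{\rm root})/\mathrm{OPT}$. We exclude the trivial case $\mathrm{OPT}=0$.

For Dirac inputs the ratio is 1. It is also 1 when $d=1$, where barycenters average quantile functions.

### 3.2. Tree Coupling

Glue optimal couplings along the edges of the hierarchy. This gives random vectors $X_v\sim b_v$ with $X_v=\sum_cp_cX_c$ almost surely (Fact 1, Appendix A.1).

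Insert nodes with one child so that all leaves have depth $L$. Draw a leaf $I$ with law $w$, independently of the $X_v$. Let $I_\ell$ be its ancestor at height $\ell$, so $I_0=I$, and put $U_\ell=X_{I_\ell}-X_{I_{\ell-1}}$.

Given all the $X_v$ and $I_\ell$, the increment $U_\ell$ has mean zero and all higher increments are fixed. The increments are therefore orthogonal. Writing $\|\cdot\|$ for the $L^2$ norm,

$$F_P(b_{\rm root})\le\sum_iw_i\|X_i-X_{\rm root}\|^2=\sum_{\ell=1}^L\|U_\ell\|^2.\tag{2}$$

The middle expression is the *multi-marginal cost* of the hierarchy.

### 3.3. Competing Transport Routes

We describe the depth-two example informally. Join a root junction to each of $m$ hubs by one wire, and join each hub to a common ground by $m$ wires. A wire is a long row of atoms. Sliding each atom a fraction $\tau$ of the way to the next costs $4\tau^2$. A full slide has the net effect of carrying one atom across the wire.

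Client $(j,i)$ slides the wire from the root to hub $j$ fully, and the $i$-th wire from that hub to the ground halfway. Every client is at cost 1 from the same distribution, in which the atom has reached the ground.

Two clients of one hub can be matched through the ground or through the hub, at equal cost. A small perturbation favors the hub, so for large $m$ the group's barycenter leaves the atom there. Two groups are likewise matched through the root. The final output leaves the atom at the root, at cost $4+1=5$ from every client.

### 3.4. Approximation Analysis

All proofs are in Appendix A. For $a\in[0,1]^L$ with $\sum_\ell a_\ell^2=1$, define

$$r_0=1,\qquad r_\ell^2=2r_{\ell-1}^2+2a_\ell r_{\ell-1},\qquad R_L=\max_a\sum_{\ell=0}^{L-1}r_\ell^2.\tag{3}$$

**Theorem 3.1** (Exact Ratio). *The supremum of the ratio over all dimensions, inputs and hierarchies of depth at most $L$ is $R_L$. It is approached by equally weighted, finitely supported inputs for which every computed barycenter is unique. Moreover,*

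$$R_2=5,\qquad R_3=7+\tfrac{14}9\sqrt{21},\qquad 2^{L+1}-3\le R_L<3\cdot2^L.$$

**Theorem 3.2** (Fixed Dimension). *In every dimension $d\ge2$, the supremum at depth $L$ is at least $2^{L+1}-3$. In particular, it equals 5 at depth two.*

**Theorem 3.3** (Number of Clients). *For $n$ equally weighted clients, every hierarchy has multi-marginal cost at most $9(\sqrt n-1)^2\,\mathrm{OPT}$, and hence ratio below $9n$. For large $n$, sequential merging in the plane can have ratio above $n/2$.*

Now draw $n$ equally weighted clients independently from a finitely supported population $P$. The *population ratio* is $\mathbb EF_P(b_{\rm root})/\min F_P$. Ties between barycenters are resolved by any fixed function of the unordered weighted pair being merged.

**Theorem 3.4** (Independent Clients). *Take the supremum of the population ratio over all dimensions and populations.*

1. *For sequential merging it equals $\prod_{t=1}^n(1+t^{-2})$, which increases to $\sinh\pi/\pi$.*
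2. *For the balanced binary tree with $n=2^L$ leaves it lies between $n^\gamma$ and $(n^{\gamma/2}+\sqrt2)^2$, where $\gamma=\log_2(3/2)$.*

An *aggregation rule* assigns a distribution $A(P)\in\mathcal P_2(\mathbb R^d)$ to every finitely supported $P$. It is *$\alpha$-accurate* if $F_P(A(P))\le\alpha\min F_P$ for all $P$. It is *associative* if, for all convex combinations,

$$A\Big(\sum_jt_jP_j\Big)=A\Big(\sum_jt_j\delta_{A(P_j)}\Big).$$

This says that the output does not depend on the hierarchy. One example is the mixture $\sum_iw_i\mu_i$. Another averages optimal maps from a fixed reference density.

**Theorem 3.5** (Optimal Associative Rule). *The mixture is 2-accurate. If $d\ge3$, no associative rule is $\alpha$-accurate with $\alpha<2$.*

## 4. Overall Comparison of Aggregation Schemes

Table 1 collects the results. They are worst-case statements, and we report no experiments.

*Table 1.* Worst-case ratios.

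| Scheme | Ratio | Dimension of lower bound |
|---|---|---|
| Two levels | $5$ | 2 |
| Three levels | $14.128\ldots$ | unrestricted |
| $L$ levels | $\Theta(2^L)$ | 2 |
| Worst tree on $n$ clients | $\Theta(n)$ | 2 |
| Independent clients, balanced binary | $\sim n^{0.5849\ldots}$ | unrestricted |
| Independent clients, sequential | $\to3.676\ldots$ | unrestricted |
| Best associative rule | $2$ | 3 |

Two comparisons are useful for design. From depth two onward, solving every local problem exactly has a worse guarantee than simply mixing. For independent clients, the deepest binary hierarchy has bounded loss, while the shallowest has polynomial loss.

## 5. Conclusion

Hierarchical Wasserstein aggregation is lossless for point prototypes. For general distributions, its worst-case loss is 5 at depth two and roughly doubles with each further level. Three questions remain open: the exact constant in a fixed dimension for $L\ge3$, the exponent for adversarial inputs on balanced binary trees, and Theorem 3.5 in the plane.

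## Impact Statement

This work is theoretical. Its examples have large supports and do not predict the loss on a particular dataset.

## A. Approximation Analysis of Hierarchical Aggregation

### A.1. Standard Facts and Notation

**Fact 1.** Barycenters exist (Agueh & Carlier, 2011). For $\bar x=\sum_cp_cx_c$,

$$\sum_cp_c|y-x_c|^2=|y-\bar x|^2+\sum_{c<c'}p_cp_{c'}|x_c-x_{c'}|^2.\tag{4}$$

Glue optimal couplings from a candidate $Y$ to the inputs $X_c$ and apply (4). This shows that the optimal value is the minimum of $\sum_{c<c'}p_cp_{c'}\|X_c-X_{c'}\|^2$ over couplings. The barycenters are exactly the laws of $\bar X$ under minimizing couplings. If the law of $Y$ is a barycenter, then $Y=\bar X$ almost surely.

**Fact 2** (Lang–Schroeder–Sturm inequality). If $b,b'$ are independent copies of a random measure with finitely many values, then $\mathbb EW^2(b,b')\le2\,\mathbb EW^2(b,\nu)$ for every $\nu$. Indeed, couple both optimally to $Z\sim\nu$, conditionally independently given $Z$. The inner product of the two displacements is then $\|\mathbb E[X-Z\mid Z]\|^2\ge0$.

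**Fact 3** (Andoni et al., 2018, Theorem 1). For every finite metric space $(G,\rho)$ there are measures $\mu_g\in\mathcal P_2(\mathbb R^3)$ with $\sqrt{\rho(g,h)}\le W(\mu_g,\mu_h)\le2\sqrt{\rho(g,h)}$.

**Fact 4** (Ohta, 2009). The space $\mathcal P_2(\mathbb R^d)$ is nonnegatively curved and therefore has Markov type 2. That is, there is a universal constant $C_*$ such that every finite, stationary, reversible Markov chain $(\xi_t)$ and every map $f$ into $\mathcal P_2(\mathbb R^d)$ satisfy

$$\mathbb EW^2(f(\xi_T),f(\xi_0))\le C_*T\,\mathbb EW^2(f(\xi_1),f(\xi_0)).$$

**The model tree.** Fix $a$ as in (3) and $\theta\in(0,1)$. Define recursively

$$\rho_h^2=\sum_{s\le h}\beta_s^2+\sum_{s>h}a_s^2,\qquad u_h=\theta\rho_{h-1},\qquad\beta_h=u_h+a_h.$$

Then $\rho_0=1$ and $\rho_h^2=\rho_{h-1}^2+u_h^2+2a_hu_h$. Hence $\rho_h\to r_h$ as $\theta\to1$.

Take the complete $m$-ary tree of depth $L$ with equal weights. Use one Euclidean coordinate for each non-root node. For a leaf $i$, let $x_i$ have entry $u_s$ at its ancestor of height $s-1$, for $s=1,\dots,L$, and zero elsewhere. Define $y_i$ in the same way with $\beta_s$ in place of $u_s$, so that $|x_i-y_i|=1$.

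Let $x_v$ be the average of the $x_i$ below $v$. Its entries on proper descendants of $v$ have total norm $O(m^{-1/2})$. We call these entries the *remainder*. As $m\to\infty$, siblings $c,c'$ of height $h$ and leaves $i$ satisfy

$$|x_c-x_{c'}|^2\to2\theta^2\rho_h^2,\qquad|x_i-x_{\rm root}|^2\to\sum_su_s^2.\tag{5}$$

### A.2. Lemmas

**Lemma A.1** (Realization of the Model Tree). *For large $m$, there are finitely supported inputs on the model tree for which every computed barycenter is unique, $\mathrm{OPT}\le1$, and $F_P(b_{\rm root})\ge\sum_su_s^2-o(1)$.*

*Proof.* Let $n=m^L$. For $t\in\mathbb Z_2^n$, define a point $\psi(t)$ as follows. Its entry at a node of height $s-1$ is $\beta_s$ if $t$ has odd sum on the leaves below that node, and zero otherwise. Thus $y_i=\psi(1_i)$. Let $Q_t$ be the isometry that replaces $x$ by $\beta_s-x$ in each coordinate where $\psi(t)$ is nonzero. Then $Q_t\psi(t')=\psi(t+t')$.

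If $t$ has odd total sum, then $\psi(t)$ has a nonzero entry at every height. Let $v$ have height $h$, and discard the remainder of $x_v$. Height $s-1$ then contributes at least $\beta_s^2$ to the squared distance if $s\le h$, and at least $a_s^2$ otherwise. Hence

$$|x_v-\psi(t)|\ge\rho_h-o(1)\quad\text{for all odd }t.\tag{6}$$

*Construction.* Choose a connected $n$-regular bipartite graph of girth at least $g$. Such graphs exist for every $g$, by taking bipartite covers of the regular graphs of large girth of Erdős & Sachs (1963). Split its edges into $n$ perfect matchings, indexed by the leaves. Fix a right vertex $\zeta_0$.

For an edge set $S$, let $\partial S$ be the mod-2 sum of the endpoints of its edges. Let $S_\varphi\in\mathbb Z_2^n$ record its edges at a left vertex $\varphi$. Give the uniform law to

$$\Omega=\{(\varphi,S):\varphi\text{ a left vertex},\ \partial S=\varphi+\zeta_0\}.$$

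For $\omega=(\varphi,S)$, the vector $X_v(\omega)$ has one block for each left vertex. Block $\varphi$ is $Q_{S_\varphi}x_v$, and every other block $\varphi'$ is $\psi(S_{\varphi'})$. Each $X_v$ is the average of its children. Let $\mu_i$ be the law of $X_i$.

*The optimum.* Define $Z_i$ like $X_i$, with $y_i$ in place of $x_i$. Its blocks are $\psi(S'_{\varphi'})$, where $S'$ is $S$ with the $i$-th edge at $\varphi$ toggled. The map $\omega\mapsto S'$ is a bijection onto the edge sets whose boundary is $\zeta+\zeta_0$ for some right vertex $\zeta$. So all the $Z_i$ have the same law. Since $|X_i-Z_i|=1$, we get $\mathrm{OPT}\le1$.

*Separation.* Consider distinct outcomes $\omega=(\varphi,S)$ and $\omega'=(\varphi',S')$.

If $\varphi\ne\varphi'$, then $S+S'$ is odd at both vertices. Applying (6) in these two blocks gives

$$|X_v(\omega)-X_{v'}(\omega')|^2\ge\rho_h^2+\rho_{h'}^2-o(1)\tag{7}$$

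for nodes $v,v'$ of heights $h,h'$.

If $\varphi=\varphi'$, then $S+S'$ contains a cycle. At least $g/2-1$ other blocks differ, and each contributes at least $\beta_1^2$. For large $g$, (7) holds again.

By (5) and (7), the distance between sibling variables is strictly smallest when $\omega=\omega'$, and it is constant in that case. Fact 1 shows that the law of $X_v$ is the unique barycenter of the laws of its children. Finally, $\rho_L^2\ge\sum_su_s^2$. So (5) and (7) give $W^2(b_{\rm root},\mu_i)\ge\sum_su_s^2-o(1)$ for every $i$. $\square$

**Lemma A.2** (Planar Wires). *Let $\Gamma$ be a loopless directed planar multigraph with edge weights $\beta_e>0$. Put*

$$\Lambda=\{(\beta_e\kappa_e)_e:\kappa\text{ an integer circulation on }\Gamma\}.$$

*There are maps $\nu=\nu_M$ from the box $\prod_e[0,\beta_e]$ to finitely supported measures on $\mathbb R^2$ with the following properties as $M\to\infty$.*

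*(a) Corners of the box that differ by an element of $\Lambda$ have the same image.*

*(b) $\operatorname{dist}(x-x',\Lambda)-o(1)\le W(\nu(x),\nu(x'))\le|x-x'|+o(1)$.*

*(c) Let $x^1,\dots,x^m$ have average $\bar x$. Suppose that $|x^c-x^{c'}+\lambda|>|x^c-x^{c'}|$ for all $c\ne c'$ and all nonzero $\lambda\in\Lambda$. If $W(b_c,\nu(x^c))\to0$ for each $c$, then every equally weighted barycenter $b$ of the $b_c$ satisfies $W(b,\nu(\bar x))\to0$.*

*Proof.* Replace each edge by a path of two edges with weight $\beta_e/\sqrt2$ and coordinate $x_e/\sqrt2$. The graph is now simple, so it has a straight-line drawing. Dilate the drawing by $M$. Cut edge $e$ into $K_e\asymp M^2$ segments of length $h_e\asymp1/M$, chosen so that $K_eh_e^2\to\beta_e^2$.

In each segment $j$ of $e$, place an atom $p_j(x)$ at the fraction $x_e/\beta_e$ of its length. Let $\nu(x)$ be uniform on these atoms. We compute costs with unit mass per atom, which amounts to one further dilation. Changing $x_e$ from $0$ to $\beta_e$ removes one atom from the tail of $e$ and adds one at its head. This proves (a).

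Fix $x,x'$, and put $\delta=x'-x$ and $\tau_e=\delta_e/\beta_e$. For a permutation $\pi$ of the segments, define

$$C(\pi)=\sum_j|p_j(x)-p_{\pi(j)}(x')|^2,\qquad\Delta(\pi)=\sum_j|p_j(x')-p_{\pi(j)}(x')|^2.$$

Then $C(\mathrm{id})\to|\delta|^2$, which is the upper bound in (b).

*Step 1: Cheap permutations induce circulations.* Suppose that $C(\pi)\le B:=2|\delta|^2+1$. Every atom then moves at most $\sqrt B$. The angles of the drawing are fixed, so a move between different edges stays within a bounded distance of a vertex. Call the segments beyond that distance *inner*. Only $O(M)$ segments are not inner.

When $j$ and $\pi(j)$ lie on the same edge, write $\pi(j)=j+k_j$. The cost bound gives $\sum_jk_j^2=O(M^2)$. Because $\pi$ is a bijection, the net number $\kappa_e$ of moves across a cut between inner segments of $e$ does not depend on the cut. Cutting every edge in the middle shows that $\kappa$ is a circulation.

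Now sum over the inner cuts of $e$. Each move contributes $k_j$, apart from $O(M)$ moves near the ends. By Cauchy–Schwarz, those moves have $\sum|k_j|=O(M^{3/2})$. Hence $\kappa_e=O(1)$ and $\sum_{j\text{ inner}}(k_j-\kappa_e)=O(M^{3/2})$. Expanding $h_e^2(k_j+\tau_e)^2$ around $k_j=\kappa_e$ yields, uniformly in $\pi$,

$$C(\pi)=\sum_e(\delta_e+\beta_e\kappa_e)^2+H(\pi)+o(1).\tag{8}$$

Here $H(\pi)\ge0$ is the sum of $h_e^2(k_j-\kappa_e)^2$ over inner segments, plus the cost of the other segments. This proves the lower bound in (b).

*Step 2: Stability.* Suppose that $\lambda=0$ uniquely minimizes $|\delta+\lambda|$. We claim that, for a constant $C_0$ and every $\pi$,

$$\Delta(\pi)\le C_0\,(C(\pi)-C(\mathrm{id}))+o(1).\tag{9}$$

We always have $\Delta(\pi)\le2C(\pi)+2C(\mathrm{id})$. This settles the case $C(\pi)>B$. It also settles the case $\kappa\neq0$, where (8) bounds $C(\pi)-C(\mathrm{id})$ below by a positive constant. If $\kappa=0$, then $\Delta(\pi)\le2H(\pi)+o(1)$, and (8) applies. By Birkhoff's theorem, (9) extends to all couplings of two uniform segment labels.

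*Step 3: Barycenters.* Glue optimal couplings from $Y\sim b$ to $X_c=p_{J_c}(x^c)$, where each label $J_c$ is uniform. Comparing $b$ with $\nu(\bar x)$ gives

$$\frac1m\sum_c\|Y-X_c\|^2\le\frac1{m^2}\sum_{c<c'}|x^c-x^{c'}|^2+o(1).$$

By (4) and (b), $\|Y-\bar X\|\to0$ and $\|X_1-X_c\|\to|x^1-x^c|$. Then (9) gives $\|X_c-p_{J_1}(x^c)\|\to0$. Each $p_j$ is affine, so $\|Y-p_{J_1}(\bar x)\|\to0$. $\square$

**Lemma A.3** (From Flat Quotients to Measures). *Let $\Lambda\subset\mathbb R^D$ be a finitely generated group whose $j$-th coordinates are rational multiples of some $\ell_j>0$. Consider a finite list of points $x_v$, some of which are obtained from earlier points by merges*

$$x_v=(1-q_v)x_{v'}+q_v(x_{v''}+\lambda_v),\qquad 0<q_v<1,$$

*where $\lambda_v$ uniquely minimizes $|x_{v'}-x_{v''}-\lambda|$ over $\Lambda$. For every $\varepsilon>0$ there are finitely supported measures $\mu_v$ on $\mathbb R^{2D}$ such that $W(\mu_u,\mu_v)$ is within $\varepsilon$ of $\operatorname{dist}(x_u-x_v,\Lambda)$, and each merged $\mu_v$ is the unique barycenter of $\mu_{v'},\mu_{v''}$ with weights $1-q_v,q_v$.*

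*Proof.* Let $M$ be a large factorial, and put $o_j=M\ell_j/2\pi$. Let $g_\xi$ multiply coordinate $j$ of $\mathbb C^D$ by $e^{i\xi_j/o_j}$. By rationality, $G=\{g_\lambda:\lambda\in\Lambda\}$ is finite.

The distance between the uniform measures on orbits $Gp$ and $Gp'$ is $\min_g|p-gp'|$. If the nearest point $gp'$ is unique, so is the optimal plan. The unique barycenter is then uniform on the orbit of $(1-q)p+q\,gp'$.

An element of $G$ that moves $o=(o_j)$ a bounded distance equals $g_\xi$ for a bounded $\xi\in\Lambda+M\prod_j\ell_j\mathbb Z$. There are finitely many candidates for $\xi$, independently of $M$. Finitely generated abelian groups are residually finite, so for large $M$ only candidates in $\Lambda$ occur. For bounded $\xi$ and $w$,

$$g_\xi(o+w)=o+w+i\xi+O(1/M).$$

Represent each unmerged point by the orbit of $o+ix_v$, and perform the merges in order. Each minimizer $\lambda_v$ wins by a positive gap. By induction, every merge has a unique nearest point and produces the orbit of a point $o+ix_v+O(1/M)$. The distances converge as claimed. $\square$

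The next lemma supplies a bad route for every possible merge at once. Start with $N$ leaves, at level 0. Create one node of level $t$ for each unordered pair of nodes with disjoint leaf sets, of one of the following types.

- **Balanced case.** Both nodes have level $t-1$. Put $q_t=1/2$ and $k=2$.
- **Sequential case.** One has level $t-1$ and the other is a leaf. Put $q_t=1/(t+1)$ and $k=1$.

Stop after finitely many levels. Name the children of $v$ as $v',v''$, where $v'$ has level $t-1$. Set

$$\ell_1^2=2\theta,\qquad\ell_{t+1}^2=\theta(1+kq_t^2)\,\ell_t^2,$$

with $\theta<1$ so close to 1 that the $\ell_t$ increase. Take orthonormal vectors $e_v$, and put $x_v=e_v$ at the leaves. At level $t$, put

$$x_v=x_{v'}+q_t\ell_te_v,\qquad\lambda_v=x_{v'}+\ell_te_v-x_{v''}.$$

Let $\Lambda$ be generated by the $\lambda_v$. Note that $x_v=(1-q_t)x_{v'}+q_t(x_{v''}+\lambda_v)$.

**Lemma A.4** (Unique Shortest Routes). *If $w$ has level $t+1$ and children $a=w'$ and $b=w''$, then the unique shortest vector in $x_a-x_b+\Lambda$ is $x_a-x_b-\lambda_w=-\ell_{t+1}e_w$.*

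*Proof.* Expand $x_a-x_b+\sum_v\kappa_v\lambda_v$ from the top level downward. At level $s$ use

$$c\,x_v+\kappa_v\lambda_v=\ell_s\big(q_sf'-(1-q_s)f''\big)e_v+f'x_{v'}+f''x_{v''},$$

where $f'=c+\kappa_v$ and $f''=-\kappa_v$. This describes an integer flow with sources $+1$ at $a$ and $-1$ at $b$. A node splits its inflow $c$ into $f'+f''$ at cost $\ell_s^2(q_sf'-(1-q_s)f'')^2$. A leaf costs $c^2$. The total cost is the squared length of the vector.

Call a node *crossing* if $f'f''<0$. A crossing node costs at least $\ell_s^2$, and at least $(1+q_s)^2\ell_s^2$ if its inflow is $\pm1$. A non-crossing node with inflow 0 sends nothing. A non-crossing node with inflow $\pm1$ sends it to $v'$ at cost $q_s^2\ell_s^2$, or to $v''$ at cost $(1-q_s)^2\ell_s^2$.

Put $T_j=\ell_j^2+k\sum_{s=j}^tq_s^2\ell_s^2$. The recursion gives $T_1>\dots>T_{t+1}=\ell_{t+1}^2$. Let $j$ be the highest level with a crossing node.

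*Case 1: $j\le t$, or there is no crossing.* Above level $j$, the two units stay among the descendants of $a$ and $b$, so they cannot meet.

Suppose first that each unit that starts at an internal node descends one level at a time. The levels from $t$ down to $j$ then cost at least $T_j$. With no crossing, the two final leaves cost $2>\ell_1^2$, so the total exceeds $T_1$.

Otherwise we are in the sequential case, and the unit from $a$ exits to a leaf at a level $s$ above every crossing. It pays $(1-q_s)^2\ell_s^2$ there. A crossing node, or else the two final leaves, adds at least $\ell_1^2$. Since $\ell_s^2\le\ell_1^2\prod_{r<s}(1+q_r)=\ell_1^2(s+1)/2$, we have $\ell_1^2\ge2q_s\ell_s^2$. The total is therefore at least $T_s$.

In each situation the cost exceeds $\ell_{t+1}^2$.

*Case 2: $j\ge t+1$.* The cost is at least $\ell_j^2\ge\ell_{t+1}^2$. Equality requires a single crossing node $v$, at level $t+1$, with split $\pm(1,-1)$, and zero cost elsewhere. In particular, no node has inflow $\pm1$.

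Hence $a$ is a child of $v$, and its inflow is 0 or 2. Inflow 2 would send positive flow to the leaves of $a$, which no negative flow reaches. So the inflow is 0, and the other child of $v$ receives $+1$. This has zero cost only if that child is $b$. Thus $v=w$, and the vector is $-\ell_{t+1}e_w$. $\square$

### A.3. Theorems

**Proof of Theorem 3.1.** Scale so that $\mathrm{OPT}=1$, and let $z$ be a barycenter of the clients. Extend the tree coupling by variables $Z_i\sim z$ optimally coupled to $X_i$. Then $E=X_I-Z_I$ has norm 1.

Put $u_\ell=\|U_\ell\|$ and $a_\ell=|\langle E,U_\ell\rangle|/u_\ell$, with $a_\ell=0$ if $u_\ell=0$. Bessel's inequality gives $\sum_\ell a_\ell^2\le1$. We may raise $a_L$ to obtain equality, since it does not affect $r_0,\dots,r_{L-1}$.

Each node of height $\ell$ does at least as well as $z$ on its own inputs. Therefore

$$u_\ell^2\le\mathbb EW^2(b_{I_{\ell-1}},z)\le\Big\|E+\sum_{s<\ell}U_s\Big\|^2\le1+\sum_{s<\ell}(u_s^2+2a_su_s).$$

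By (3), $r_{\ell-1}^2=1+\sum_{s<\ell}(r_{s-1}^2+2a_sr_{s-1})$. Induction gives $u_\ell\le r_{\ell-1}$, and (2) bounds the ratio by $R_L$.

For the matching lower bound, apply Lemma A.1 to a maximizer $a$. Let $m\to\infty$ and then $\theta\to1$.

It remains to evaluate $R_L$. The choice $a_1=1$ gives $r_\ell^2=2^{\ell+1}$ for $\ell\ge1$, so $R_L\ge2^{L+1}-3$. This choice is optimal for $L=2$. Next, $r_\ell\le\sqrt2\,r_{\ell-1}+a_\ell/\sqrt2$. Cauchy–Schwarz gives $r_\ell\le2^{\ell/2}(1+1/\sqrt2)$, so $R_L<3\cdot2^L$.

For $L=3$, write $(a_1,a_2)=(\cos2\phi,\sin2\phi)$ and $s=\sin\phi$. The objective is $1+(1-s^2)(12+8s)$. Its maximum, at $s=(\sqrt{21}-3)/6$, is $7+14\sqrt{21}/9$. $\square$

**Proof of Theorem 3.2.** Use the model tree with $a=(1,0,\dots,0)$. Then $u_1=\theta$, $\beta_1=1+\theta$, and $\beta_s=u_s$ for $s\ge2$. Direct the edges away from the root, and identify each edge with its lower node. Glue all leaves into one vertex. The resulting graph is planar.

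A circulation is an assignment of integers $\kappa_i$ to the leaves with total zero, and $\kappa_v$ is the sum below $v$. By Lemma A.2(a), all the measures $\nu(y_i)$ coincide. The inputs $\mu_i=\nu(x_i)$ therefore have $\mathrm{OPT}\le1+o(1)$.

We check the hypothesis of Lemma A.2(c) for siblings $c,c'$ of height $h$. Without remainders, their difference is $\delta=u_{h+1}(e_c-e_{c'})$. Let $\lambda\neq0$ come from a circulation $\kappa$.

- Suppose $h=0$. If a third leaf has nonzero flow, then $|\delta+\lambda|^2\ge\beta_1^2>2\theta^2$. Otherwise $|\delta+\lambda|^2\ge2(\theta+\kappa_c\beta_1)^2\ge2>2\theta^2$.
- Suppose $h\ge1$. At height $h$, the vector $\delta+\lambda$ is $u_{h+1}$ times an integer vector with sum zero. If that vector is nonzero, it contributes at least $|\delta|^2$, and the leaves add at least $2\beta_1^2$. If it is zero, then $\kappa_c=-1$ and $\kappa_{c'}=1$. Every lower height then has two nonzero entries, which gives at least $2\rho_h^2>|\delta|^2$.

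These gaps do not depend on $m$, so they survive the remainders for large $m$. By induction on height, $W(b_v,\nu(x_v))\to0$ as $M\to\infty$, for every choice of barycenters.

Finally, consider $x_i+\lambda$ for any $\lambda\in\Lambda$. At height $s-1\ge1$ it is $u_s$ times an integer vector with sum 1. Its entry at leaf $i$ has absolute value at least $\theta=u_1$. Hence $|x_i+\lambda|^2\ge\sum_su_s^2$. Since $|x_{\rm root}|=O(m^{-1/2})$, Lemma A.2(b) bounds the ratio below by $\sum_su_s^2-o(1)$.

Letting $M\to\infty$, $m\to\infty$ and $\theta\to1$, in this order, gives $2^{L+1}-3$. By Fact 1, barycenters of planar inputs stay in their plane, so the example works for every $d\ge2$. $\square$

**Proof of Theorem 3.3.** Remove nodes with one child. Let $z$ be a barycenter of the clients, and let $n_v$ count the leaves below $v$. Summing over those leaves, put

$$S_v=\sum_i\|X_i-X_v\|^2,\qquad e_v=\sum_iW^2(\mu_i,z).$$

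We prove $S_v\le9(\sqrt{n_v}-1)^2e_v$ by induction. This is trivial at the leaves.

For a child $c$ of $v$, put $\delta_c=W(b_c,z)$. Minkowski's inequality gives $\sqrt{n_c}\,\delta_c\le\sqrt{S_c}+\sqrt{e_c}$. Couple the children through $z$, and use $(\delta_c+\delta_{c'})^2\le\delta_c^2/p_c+\delta_{c'}^2/p_{c'}$. By Fact 1, the optimal value $\sigma_v^2$ at $v$ satisfies

$$\sigma_v^2\le\sum_{c<c'}p_cp_{c'}(\delta_c+\delta_{c'})^2\le\sum_c(1-p_c)\delta_c^2.$$

Also $S_v=\sum_cS_c+n_v\sigma_v^2$. With $y_c=\sqrt{n_v/n_c}$ and $f_c=3(\sqrt{n_c}-1)$, the induction hypothesis gives

$$S_v\le\sum_ce_c\big[y_c^2f_c^2+(y_c^2-1)(2f_c+1)\big].$$

Since $3(\sqrt{n_v}-1)=y_cf_c+3(y_c-1)$, it suffices to show that

$$(y_c+1)(2f_c+1)\le6y_cf_c+9(y_c-1).$$

If $n_c\ge2$, this holds because $f_c\ge1$ and $y_c\ge1$. If $n_c=1$, it holds because $f_c=0$ and $y_c\ge\sqrt2$. This proves the upper bound.

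For the lower bound, work on the circle $\mathbb R/2\mathbb Z$. Start with $x_1=b_1=0$. Let $x_{t+1}=b_t\pm\theta$, with sign opposite to that of $b_t$ (either sign if $b_t=0$). For $\theta<1$ the merge is unique, $b_{t+1}=b_t\pm\theta/(t+1)$, and $|b_t|\le1/t$.

As $\theta\to1$, the point $x_{t+1}$ lies within $|b_t|+o(1)$ of the point 1. In this limit $\mathrm{OPT}\le\pi^2/(6n)$, while the cost of $b_n$ is $1-O(\log n/n)$. Lemma A.3 transfers the example to the plane, and $6/\pi^2>1/2$. $\square$

**Proof of Theorem 3.4.** Write $V=\min F_P$.

*Sequential upper bound.* Let $b_t$ be the output after $t$ clients, and put $q=1/(t+1)$. Condition on $b_t$. Draw two independent clients, and couple them to $X\sim b_t$ by the plans that the merge would select, conditionally independently given $X$. Call the resulting points $Y,Y'$. Then

$$\mathbb E[F_P(b_{t+1})\mid b_t]\le\|q(Y-X)-(Y'-X)\|^2=(1+q^2)F_P(b_t)-2q\,\|\mathbb E[Y-X\mid X]\|^2.$$

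Fact 2 gives $\mathbb EF_P(b_1)\le2V$. The product bound follows.

*Balanced upper bound.* Let $D_\ell^2$ be the expected squared distance between two independent outputs of height $\ell$. Define a Markov chain on pairs $(b,x)$, where $b$ is such an output and $x\sim b$. A step draws an independent output $b'$ and moves $x$ by an optimal plan that produces the selected midpoint of $b$ and $b'$. We fix one plan per unordered pair, so the chain is stationary and reversible.

Let $X_1,\dots,X_4$ be consecutive positions, and put $\Delta_j=X_{j+1}-X_j$. Let $g$ be the conditional mean of the next step, given the current state. Reversibility and the Markov property give

$$\langle\Delta_1,\Delta_2\rangle=\langle\Delta_2,\Delta_3\rangle=-\|g\|^2,\qquad\langle\Delta_1,\Delta_3\rangle\le\|g\|^2.$$

The points $(X_1+X_2)/2$ and $(X_3+X_4)/2$ couple two independent outputs of height $\ell+1$. Hence

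$$D_{\ell+1}^2\le\tfrac14\|\Delta_1+2\Delta_2+\Delta_3\|^2\le\tfrac32D_\ell^2.$$

Fact 2 gives $D_0^2\le2V$. By (2), the expected squared distance from the root to a uniform leaf is at most $\sum_{\ell<L}D_\ell^2/4\le(n^\gamma-1)V$. The expected squared distance from that leaf to a fresh client is at most $2V$. Minkowski's inequality gives the stated bound.

*Lower bounds.* Apply Lemma A.3 to the points of Lemma A.4 and the origin. Let $P$ be uniform on the $N$ leaf measures. The origin shows that $V\le(1+\varepsilon)^2$. As $N\to\infty$, any fixed number of sampled clients are distinct with probability tending to 1.

In the sequential case, build $n$ levels. For distinct clients, the output is at distance within $\varepsilon$ of $\ell_n$ from a fresh client. As $\theta\to1$, we have $\ell_n^2\to\prod_{t=1}^n(1+t^{-2})$.

In the balanced case, build $L+1$ levels. Two roots with disjoint leaves are at distance within $\varepsilon$ of $\ell_{L+1}$, and $\ell_{L+1}^2\to2n^\gamma$. Fact 2, averaged over $\nu\sim P$, gives $\mathbb EF_P(b_{\rm root})\ge D_L^2/2$.

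Letting $\varepsilon\to0$, $N\to\infty$ and $\theta\to1$ proves both lower bounds. $\square$

**Proof of Theorem 3.5.** The bound for the mixture is standard. By convexity of $W^2$ and Fact 2, its cost is at most $\sum_{i,j}w_iw_jW^2(\mu_i,\mu_j)\le2\,\mathrm{OPT}$.

Suppose that $A$ is associative and $\alpha$-accurate with $\alpha<2$. Accuracy implies $A(\delta_\mu)=\mu$.

*Step 1: Small weights have little effect.* Put $m_t(\mu,\nu)=A((1-t)\delta_\mu+t\delta_\nu)$ and $s=W(\mu,m_t)/W(\mu,\nu)$. The optimal two-input cost is $t(1-t)W^2(\mu,\nu)$. Accuracy and the triangle inequality give

$$(1-t)s^2+t(1-s)^2\le\alpha t(1-t),$$

so $s\le t+\sqrt{(\alpha-1)t}$. Choose an integer $Q$ with $\theta:=(Q^{-1/2}+\sqrt{\alpha-1})^2<1$. Associativity gives $m_{tt'}(\mu,\nu)=m_t(\mu,m_{t'}(\mu,\nu))$. Iterating, for $N=Q^k$,

$$W^2(\mu,m_{1/N}(\mu,\nu))\le\theta^kW^2(\mu,\nu)/N.\tag{10}$$

Call a tuple of measures *tight* if its pairwise distances are at most 2. The output on an equally weighted tight tuple is within $\sqrt8$ of some member, and hence within 5 of all members.

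Suppose that two tight $N$-tuples differ in one member. The output on their common $N-1$ members is within 5 of both differing members. By associativity and (10), the outputs on the two tuples are at squared distance at most $100\,\theta^k/N$.

*Step 2: Tight tuples can travel quickly.* Apply Fact 3 to $\mathbb Z_{300}^D$, with the maximum of the cyclic coordinate distances as its metric. Let $S$ be the set of tuples in $\mathbb Z_{300}^N$ whose entries all lie in some set $\{a,a+1\}$. An element of $S^D$ is an $N$-tuple of points at pairwise distance at most 1. It therefore gives a tight tuple of measures.

Run the following chain from the uniform law on $S^D$. Choose $i\in\{1,\dots,N\}$ uniformly. Independently in each of the $D$ coordinates, resample entry $i$ uniformly among the values that keep the tuple in $S$. There are at most three such values. This Gibbs sampler is stationary and reversible, and each step changes at most one member.

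Run it for 145 blocks of $\lceil N\ln(290N)\rceil$ steps, and let $T$ be the total number of steps. With probability at least $1/2$, every block chooses every index. Condition on such a sequence of indices.

Consider one coordinate, whose entries start in $\{a,a+1\}$. With probability at least $3^{-T}$, every entry resampled during block $j$ is set to $a+j$, for all $j$. The coordinates are conditionally independent, so for large $D$ some coordinate does this with probability at least $1/2$. The first member has then moved at least 144 in the metric, and hence at least 12 in $W$. The output has moved at least $12-5-5=2$.

The expected squared displacement of the output is therefore at least 1. Fact 4 and Step 1 give

$$1\le100\,C_*\,T\theta^k/N=O(k\theta^k),$$

which is false for large $k$. $\square$
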